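# Impossibility results for variational inequalities and fixed point problems with an unknown Bregman kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Jolaoso, Shehu and Cho finds a common solution of a variational inequality and of fixed point problems for Bregman quasi-nonexpansive mappings. It does not need the Lipschitz constant of the operator, but it uses the gradient of the kernel for which the mappings are quasi-nonexpansive. We show that this input cannot be dropped. In every infinite-dimensional reflexive Banach space that carries a kernel of their type, no deterministic method without it converges, even weakly, on all instances. This remains true for a single Bregman projection, and when the values of the kernel are available. In $\ell_2$, a single Lipschitz mapping with a nearly Euclidean unknown kernel suffices, with no variational inequality, and even randomized methods cannot guarantee a success probability above $1/2$. In the opposite direction, the kernel is unnecessary in finite dimensions. In separable spaces it is also unnecessary if two successive limits are allowed, or if the mappings are Bregman strongly nonexpansive and there is no variational inequality.

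**MSC:** 47J25; 47H09; 65J15; 65K15; 68Q17

**Keywords:** Variational inequality; Fixed point; Bregman distance; Lower bound; Banach spaces

## 1 Introduction

Since the work of Bregman [5], projection methods have been built on the distance $D_f$ generated by a convex function $f$, called the kernel. In reflexive Banach spaces, strong convergence is usually enforced by anchoring in the manner of Halpern [10] or by projecting onto half-spaces [2]. In their Bregman form, both devices evaluate $\nabla f$.

Jolaoso, Shehu and Cho [14] combined anchoring with Tseng's method [20]. They obtained strong convergence to a solution of a pseudo-monotone variational inequality that is also fixed by finitely many Bregman quasi-nonexpansive mappings $T_i$. Their stepsize adapts to an unknown Lipschitz constant, and their first experiment treats the kernel as a tuning parameter, trying four kernels on one problem. However, the kernel also occurs in the hypothesis on the $T_i$, so it is part of the problem data. Can a method adapt to it as well?

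The negative results known to us do not answer this question. Examples such as those of Hundal [13] and Seidman [19] concern particular iterations. The lower bounds for Lipschitz fixed point problems in [1, 12], discussed further in [8], apply to all methods, but they limit the speed and leave convergence possible. For mismatched adjoints, there are convergence results under additional hypotheses [7]. Closest in kind to our results are the computability analysis of nonexpansive mappings in [17] and the theory of the solvability complexity index [3, 11]. The latter shows, for example, that infinite linear systems need two successive limits when only individual matrix entries can be read. In our model every evaluation returns an entire vector exactly.

In this paper, we prove that in infinite dimensions the answer is negative, however slowly the method is allowed to converge. Our results are as follows.

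1. In every infinite-dimensional reflexive space with a kernel $g$, each deterministic method that lacks $\nabla f$ fails to converge weakly to a solution of some instance. The instance has one Bregman projection, the zero operator on a closed subspace, and $f=g\circ J$ with $J$ linear and arbitrarily close to the identity (Theorem 3.4).
2. In $\ell_2$, methods that evaluate only the mapping fail even without a variational inequality. One quasi-nonexpansive mapping $T$ suffices, with $T-I$ and $\nabla f-I$ having arbitrarily small Lipschitz constants. Randomization cannot guarantee a success probability above $1/2$ (Theorem 3.9).
3. Convergence without the kernel is possible in finite dimensions. In separable spaces, two successive limits always suffice, and one suffices for Bregman strongly nonexpansive mappings without a variational inequality (Theorems 3.10 and 3.11).

The proofs use the resisting oracles of Nemirovsky and Yudin [16] and a switching argument familiar from [3, 9, 11]. Fixed point free Lipschitz mappings come from retractions onto the sphere [4, 15]. The main work is to make infinitely many switches compatible with one kernel and with the demiclosedness condition of [14].

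Section 2 fixes the notation. Section 3 contains the impossibility theorems and their positive counterparts. Section 4 treats the algorithm of [14] with a mismatched kernel, and linear equations without the adjoint. Section 5 lists what remains open.

## 2 Preliminaries

Throughout, $E$ is a real reflexive Banach space and $\rightharpoonup$ denotes weak convergence. For $C\subset E$ and $A:E\to E^*$, put
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all } y\in C\}.$$
For a differentiable function $f$, put $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Definition 2.1** A *kernel* is a function $f:E\to\mathbb R$ that is bounded and uniformly Fréchet differentiable on bounded sets and satisfies, for some $\beta>0$,
$$D_f(x,y)\ge\tfrac\beta2\|x-y\|^2\qquad(x,y\in E).\tag{2.1}$$
For $0<\eta<1$, a differentiable function $f$ on a Hilbert space is *$\eta$-Euclidean* if $\nabla f-I$ is $\eta$-Lipschitz.

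A kernel is strongly coercive and Legendre. Its gradient is a bijection onto $E^*$ and is bounded on bounded sets. Every $\eta$-Euclidean function is a kernel, and so is the composition of a kernel with a linear automorphism.

**Definition 2.2** For $T:E\to E$, let $F(T)$ be its fixed point set. Let $\hat F(T)$ be the set of weak limits of sequences with $\|x_n-Tx_n\|\to0$. The mapping $T$ is *Bregman quasi-nonexpansive* (BQNE) for $f$ if $F(T)\neq\emptyset$ and
$$D_f(u,Tx)\le D_f(u,x)\qquad(u\in F(T),\ x\in E).$$
A BQNE mapping with $F(T)=\hat F(T)$ is *Bregman strongly nonexpansive* (BSNE) if $D_f(x_n,Tx_n)\to0$ whenever $\{x_n\}$ is bounded, $u\in F(T)$ and $D_f(u,x_n)-D_f(u,Tx_n)\to0$.

For a BQNE mapping, $F(T)=\bigcap_x\{u:D_f(u,Tx)\le D_f(u,x)\}$. These inequalities are affine in $u$, so $F(T)$ is closed and convex.

**Lemma 2.3** ([6]) *Let $K$ be nonempty, closed and convex. The minimizer $w=\mathrm{Proj}^f_K(x)$ of $D_f(\cdot,x)$ on $K$ is the unique $w\in K$ with $\langle\nabla f(x)-\nabla f(w),u-w\rangle\le0$ for all $u\in K$. Moreover, $D_f(u,w)+D_f(w,x)\le D_f(u,x)$ for $u\in K$.*

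In particular, $T=\mathrm{Proj}^f_K$ is BSNE and $F(T)=\hat F(T)=K$.

**Lemma 2.4** (Minty's lemma; see [14, Lemma 2.13]) *Let $C$ be closed and convex. Let $A$ be continuous and pseudo-monotone, that is, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. Then*
$$VI(C,A)=\{x\in C:\langle Ac,x-c\rangle\le0\ \text{ for all } c\in C\}.$$

**Lemma 2.5** ([4]) *There is a Lipschitz retraction of the closed unit ball of $\ell_2$ onto its unit sphere.*

Let $\Pi\xi=\xi/\max\{1,\|\xi\|\}$. Let $R$ be the composition of this retraction with $\Pi$, and let $L$ be a Lipschitz constant of $R$. Since $R(-R\xi)=-R\xi$, comparison of the points $\xi$ and $-R\xi$ gives
$$\|\xi+R\xi\|\ge2/L\qquad(\xi\in\ell_2).\tag{2.2}$$

## 3 Main results

We first specify the problems and the methods.

**Assumption 3.1**

(a) $C\subset E$ is nonempty, closed and convex, and $A:E\to E^*$ is pseudo-monotone and Lipschitz.

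(b) $T_1,\dots,T_N$ are BQNE for one kernel $f$, and $F(T_i)=\hat F(T_i)$ for each $i$.

(c) $\Gamma=VI(C,A)\cap\bigcap_iF(T_i)\ne\emptyset$.

In [14], $A$ is also weakly sequentially continuous. All our counterexamples have $A=0$, so they meet that requirement too.

**Definition 3.2** Fix $E$, $C$, $A$ and $N$. At step $n$, a *deterministic kernel-free method* chooses a query $z_n\in E$, receives $T_1z_n,\dots,T_Nz_n$ exactly, and announces an output $v_n\in E$. Queries and outputs are arbitrary functions of the answers received so far. In a *randomized* method they are jointly measurable functions of these answers and of a random seed.

A method may therefore use complete knowledge of $E$, $C$ and $A$, auxiliary kernels of its own, and unlimited computation. Its rules are defined for all possible answers, so it can be run on any mapping.

**Lemma 3.3** *Let $V,Z\subset E$ be subspaces with $\dim V<\infty=\dim Z$, and let $\delta>0$. There are $e\in Z$ and $\varphi\in E^*$ with $\|e\|=\delta$, $\varphi(e)=1$, $\varphi|_V=0$ and $\|\varphi\|\le3/\delta$.*

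*Proof* Choose finitely many norm-one functionals whose maximum at each $v\in V$ is at least $\|v\|/2$. Take $e\in Z$ of norm $\delta$ annihilated by all of them. For $v\in V$,
$$\|e-v\|\ge\max\{\|v\|/2,\ \delta-\|v\|\}\ge\delta/3.$$
The Hahn–Banach theorem gives $\varphi$. □

**Theorem 3.4** *Let $E$ be infinite-dimensional, let $g$ be a kernel on $E$, and let $0<\eta<1$. Take $A=0$ and $N=1$. There is a closed subspace $C$ with the following property. For every deterministic kernel-free method there are a linear operator $J$ with $\|J-I\|\le\eta$ and a closed affine subspace $K$ such that, for $f=g\circ J$ and $T=\mathrm{Proj}^f_K$:*

(i) *$\Gamma=C\cap K$ contains a point of norm at most $2$;*

(ii) *the outputs do not converge weakly to a point of $\Gamma$.*

*This remains true if the method also receives the values of $f$ and $D_f$ at all its queries and answers.*

*Proof* Take an infinite biorthogonal sequence in $E\times E^*$ and split it into three infinite parts. Label two of the parts $(w_j^\sigma,\psi_j^\sigma)$, where $j\ge0$ and $\sigma=\pm1$, and rescale so that $\|w_j^\sigma\|\le\eta4^{-j}/31$. Put
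$$C=\bigcap_{j,\sigma}\ker\psi_j^\sigma,\qquad b=\tfrac12(w_0^++w_0^-).$$
The subspace $C$ contains the vectors of the third part, so it is infinite-dimensional. Fix $e_0\in C$ and $\ell\in E^*$ with $\|e_0\|=\|\ell\|=\ell(e_0)=1$.

For each sign $\sigma$ we shall build a finite or infinite chain of pairs $(e_j^\sigma,\varphi_j^\sigma)\in C\times E^*$, $j\ge1$, with $\|e_j^\sigma\|=2^{-j}$ and $\|\varphi_j^\sigma\|\le3\cdot2^j$. Together with $(e_0,\ell)$, all these pairs will be biorthogonal. Beyond the end of a chain we put $\varphi_j^\sigma=0$. Two such chains define
$$Sx=-\tfrac12\ell(x)(w_0^+-w_0^-)+\sum_{\sigma}\sum_{j\ge1}\varphi_j^\sigma(x)(w_{j-1}^\sigma-w_j^\sigma).\tag{3.1}$$
The norms of these rank-one terms sum to at most $\frac\eta{31}\big(1+2\sum_{j\ge1}15\cdot2^{-j}\big)=\eta$. Let $J=I+S$ and $K=J^{-1}(b+C)$. Since $D_f(x,y)=D_g(Jx,Jy)$,
$$T=J^{-1}\circ\mathrm{Proj}^g_{b+C}\circ J,\qquad \Gamma=\{x\in C:Sx-b\in C\}.\tag{3.2}$$

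We record two facts.

(a) *If chain $\sigma$ is infinite, then (i) holds.* Indeed, $u=\sigma e_0+\sum_je_j^\sigma$ lies in $C$ and has norm at most $2$. The series (3.1) telescopes to $Su=b$.

(b) *If chain $-\sigma$ is finite, then $\ell=\sigma$ on $\Gamma$.* For $x\in\Gamma$, apply the functionals $\psi_j^{-\sigma}$ to $Sx-b\in C$. This gives
$$\tfrac12(1-\sigma\ell(x))=\varphi_1^{-\sigma}(x)=\varphi_2^{-\sigma}(x)=\cdots,$$
and the terms of this sequence are eventually zero.

Start with empty chains and the active sign $\sigma=1$. At step $n$, answer the query using the current chains. If the output satisfies $\sigma\ell(v_n)>1/2$, reverse the active sign. Then append one pair to the active chain by Lemma 3.3, with the following choices:

- $V$ is spanned by $e_0$, the vectors already in the chains, and all queries and answers so far;
- $Z$ consists of the points of $C$ annihilated by $\ell$ and by the functionals already in the chains.

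This preserves biorthogonality. It also leaves $J$ unchanged at every earlier query and answer. By (3.2), the final instance reproduces all the answers given, including the values of $f$ and $D_f$.

At least one chain is infinite, so (a) gives (i). If the sign is reversed infinitely often, then $\ell(v_n)$ diverges. Otherwise the active sign is eventually some $\sigma$, and $\sigma\ell(v_n)\le1/2$ for all large $n$. By (b), $\sigma\ell=1$ on $\Gamma$. In both cases (ii) follows. □

We now remove the variational inequality, so that $C=E$ and $A=0$. Projections can no longer serve as counterexamples, since one evaluation would solve the problem. Instead we construct kernels for which $D_f(u,\cdot)$ is constant on certain balls of an infinite-dimensional subspace. The next lemma shows that a large change in the curvature of $D_f(u,\cdot)$ costs little in the curvature of $f$, provided that it takes place on a set that rays from $u$ cross quickly.

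**Lemma 3.5** *Let $W$ be a function on a Hilbert space with $M$-Lipschitz gradient, and let $W(u)=0$ and $\nabla W(u)=0$. Suppose that $W$ vanishes outside a closed set $Q$, and that for every $z\ne u$ the set $\{\lambda\in[0,1]:u+\lambda(z-u)\in Q\}$ has measure at most $m$. Then*
$$h(z)=\int_0^1W(u+\lambda(z-u))\,\lambda^{-2}\,d\lambda$$
*has an $mM$-Lipschitz gradient. Moreover, $h(u)=0$, $\nabla h(u)=0$ and $D_h(u,\cdot)=W$.*

*Proof* Assume $u=0$. Each function $\lambda^{-2}W(\lambda\,\cdot)$ has an $M$-Lipschitz gradient and vanishes to first order at $0$. Hence $h$ is well defined, vanishes to first order at $0$, and satisfies $\nabla h(z)=\int_0^1\nabla W(\lambda z)\lambda^{-1}d\lambda$.

Differentiating $h(\tau z)=\tau\int_0^\tau W(\lambda z)\lambda^{-2}d\lambda$ at $\tau=1$ gives $\langle\nabla h(z),z\rangle=h(z)+W(z)$. This says that $D_h(0,z)=W(z)$.

For $z\neq z'$ let $z_\tau=(1-\tau)z+\tau z'$. As $\nabla W$ vanishes on the open complement of $Q$,
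$$\|\nabla W(\lambda z)-\nabla W(\lambda z')\|\le M\lambda\|z-z'\|\int_0^1\mathbf 1_Q(\lambda z_\tau)\,d\tau .$$
Divide by $\lambda$, integrate, and apply Fubini's theorem. Since $z_\tau=0$ for at most one $\tau$, the result is at most $mM\|z-z'\|$. □

From now on $e_0,e_1,\dots$ is the standard basis of $\ell_2$, and $x(j)=\langle x,e_j\rangle$. Closed balls are denoted by $B(x,r)$.

**Lemma 3.6** *Let $0<\eta<1$. For sufficiently small $\theta\in(0,1/8)$, put $a(r)=\theta r^2/(1+r^2)$. There are $\eta$-Euclidean functions $\phi_0$ on $\mathbb R\times\ell_2$ and $\phi_1$ on $\ell_2\times\mathbb R$ such that*
$$V_0(r,x)=D_{\phi_0}\big((0,0),(r,x)\big),\qquad V_1(x,s)=D_{\phi_1}\big((0,1),(x,s)\big)$$
*have the following properties.*

(i) *$V_0(r,\cdot)$ is convex and is minimized at every point of $B(a(r)e_0,\theta a(r))$.*

(ii) *$V_1(\cdot,s)$ is convex and is minimized at $0$. If $|s|\le2\theta$, it is minimized at every point of $B(0,2\theta)$.*

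(iii) *$V_1(x,\cdot)$ decreases on $(-\infty,1]$ and increases on $[1,\infty)$.*

*Proof* All $O$-constants below are absolute. For $(\xi,b)\in\ell_2\times\mathbb R$ define
$$\Psi(\xi,b)=\begin{cases}b^2-\frac12\|\xi\|^2,&\|\xi\|\le b,\\ \frac12(2b-\|\xi\|)^2,&b<\|\xi\|\le2b,\\0,&\text{otherwise.}\end{cases}$$
The gradients of the pieces match on their common boundaries, and their second derivatives are bounded. Thus $\nabla\Psi$ is $O(1)$-Lipschitz. For $b\ge0$ we have $0\le\Psi\le b^2$ and $\|\nabla\Psi\|\le3b$.

On the three pieces, $\frac12\|\xi\|^2+\Psi(\xi,b)$ equals $b^2$, $b^2+(\|\xi\|-b)^2$ and $\frac12\|\xi\|^2$, respectively. It is therefore convex in $\xi$ and minimized on $B(0,b)$.

To construct $\phi_0$, fix a smooth compactly supported $\zeta:\mathbb R\to\mathbb R$ with $\zeta(s)=s$ on $[-1,1]$. Put
$$W_1(r,x)=-a(r)\zeta(x(0)),\qquad W_2(r,x)=\Psi\big(x-a(r)e_0,\theta a(r)\big).$$
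Both functions vanish to first order at the origin. Their gradients are $O(\theta)$-Lipschitz and $O(1)$-Lipschitz, respectively. The function $W_2$ vanishes outside
$$Q=\{(r,x):\|x-a(r)e_0\|\le2\theta a(r)\}.$$

Suppose that $(r,x)\ne0$, $0<\lambda\le1$ and $\lambda(r,x)\in Q$. Then $r\ne0$. With $v=\log(\lambda|r|)$ we have $a(\lambda r)/\lambda=\theta|r|/(2\cosh v)$, and hence
$$1-2\theta\le\frac{2x(0)\cosh v}{\theta|r|}\le1+2\theta .$$
If $v,v'$ are two such values of the same sign with $|v|\le|v'|$, then
$$\cosh(v'-v)\le\frac{\cosh v'}{\cosh v}\le\frac{1+2\theta}{1-2\theta}.$$
So $v$ lies in the union of two intervals of length $O(\sqrt\theta)$. Since $d\lambda=\lambda\,dv$, the corresponding values of $\lambda$ form a set of measure $O(\sqrt\theta)$.

Apply Lemma 3.5 to $W_1$ with $m=1$ and to $W_2$ with $m=O(\sqrt\theta)$. Add the two resulting functions to $\frac12\|\cdot\|^2$. For small $\theta$ this gives an $\eta$-Euclidean $\phi_0$ with
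$$V_0(r,x)=\tfrac12r^2+\tfrac12\|x\|^2+W_1(r,x)+W_2(r,x).$$
Fix $r$ and put $\xi=x-a(r)e_0$. On $\{|x(0)|<1\}$, the function $V_0(r,\cdot)$ differs by a constant from $\frac12\|\xi\|^2+\Psi(\xi,\theta a(r))$. On $\{\|x\|>2\theta\}$ we have $W_2=0$, and $\frac12\|x\|^2+W_1$ is convex in $x$ for small $\theta$. These two open sets cover $\ell_2$, so $V_0(r,\cdot)$ is convex. The points named in (i) are local minimizers, and hence global ones.

To construct $\phi_1$, fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-2,2]$, $\chi=0$ outside $[-4,4]$ and $|\chi'|\le1$. The function $W(x,s)=\Psi(x,2\theta)\chi(s/\theta)$ has an $O(1)$-Lipschitz gradient and vanishes outside the slab $|s|\le4\theta$. Lemma 3.5 applies with $u=(0,1)$ and $m=8\theta/(1-4\theta)$. For small $\theta$ we obtain an $\eta$-Euclidean $\phi_1$ with
$$V_1(x,s)=\tfrac12\|x\|^2+\tfrac12(s-1)^2+\Psi(x,2\theta)\chi(s/\theta).$$
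Up to a constant, $V_1(\cdot,s)$ is a convex combination of $\frac12\|x\|^2$ and $\frac12\|x\|^2+\Psi(x,2\theta)$. The second function has weight one when $|s|\le2\theta$, which proves (ii). Finally, $|\partial_sW|\le4\theta$, and $s-1\le4\theta-1<-4\theta$ on the slab. This proves (iii). □

Fix such a $\theta$. A *profile* is a pair $P=(c,\rho)$ of $1$-Lipschitz functions on $\mathbb R$ with $\rho\ge0$ and $|c|+\rho\le2\theta$. It defines
$$G_P(\tau,x)=c(\tau)e_0-\rho(\tau)\,R\!\left(\frac{x-c(\tau)e_0}{\rho(\tau)}\right),$$
where the last term is $0$ if $\rho(\tau)=0$. By construction and (2.2),
$$G_P(\tau,x)\in B(c(\tau)e_0,\rho(\tau))\subset B(0,2\theta),\qquad\|G_P(\tau,x)-x\|\ge2\rho(\tau)/L.\tag{3.3}$$
The expression $\rho R(\xi/\rho)$ is $L$-Lipschitz in $\xi$. It equals $\rho\xi/\|\xi\|$ for $0<\rho\le\|\xi\|$, and it is $(1+L)$-Lipschitz in $\rho$ for $\rho\ge\|\xi\|$. Hence $G_P$ has a Lipschitz constant independent of $P$.

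Call a profile *rational* if $\rho>0$ and both functions are piecewise affine, constant near $\pm\infty$, and have finitely many nodes, all rational and with rational values. There are countably many rational profiles, and each has $\inf\rho>0$. The next lemma will prevent a method from hitting a fixed point exactly.

**Lemma 3.7** *For each $\alpha\in\mathbb R$ there is a profile $P^\alpha=(c,\rho)$ such that:*

(i) *$|c(\tau)-a(\tau-\alpha)|+\rho(\tau)\le\theta a(\tau-\alpha)$ for all $\tau$, and $\rho(\tau)>0$ for $\tau\ne\alpha$;*

(ii) *for every $\delta>0$, some rational profile agrees with $P^\alpha$ outside $(\alpha-\delta,\alpha+\delta)$.*

*Proof* The functions $a(\cdot-\alpha)$ and $\frac\theta2a(\cdot-\alpha)$ are $\theta$-Lipschitz, are positive away from $\alpha$, and have positive limits at infinity. Approximate them on $\mathbb R\setminus\{\alpha\}$ by piecewise affine functions $c$ and $\rho$, each with pointwise error at most $\frac\theta4a(\cdot-\alpha)$. Use a bounded set of rational nodes accumulating only at $\alpha$, and extend by constants beyond the extreme nodes. Take rational nodal values close enough to the true ones to keep all slopes in $[-1,1]$.

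Setting $c(\alpha)=\rho(\alpha)=0$ gives (i). For (ii), interpolate linearly between two nodes close to $\alpha$ and on opposite sides of it. □

We next assemble these pieces. Put $\varepsilon_k=4^{-k}$. Let $H$ be the space of sequences $z=(t,(x_k,y_k)_{k\ge1})$, with $t\in\mathbb R$ and $x_k,y_k\in\ell_2$, for which
$$\|z\|^2=t^2+\sum_k\varepsilon_k^2\big(\|x_k\|^2+\|y_k\|^2\big)<\infty .$$
This Hilbert space is isometric to $\ell_2$. Block $k$ reads a linear functional $\tau_k$, chosen in one of two ways:
$$\text{Case I: }\ \tau_k(z)=t/\varepsilon_k\ \text{ for all }k;\qquad\text{Case II: }\ \tau_k(z)=y_k(0)\ \text{ for all }k.$$
In both cases $\varepsilon_k\tau_k$ has norm one.

A *gate* at block $k$ is specified by a rational profile $P_k$ and an integer $n_k\ge1$. Put $\mu_0=1$ and $\mu_k(z)=\min\{1,(|y_k(n_k)|/\theta-1)_+\}$. The gate updates its block by
$$\begin{aligned}x_k'&=x_k+\gamma_k\,\mu_{k-1}\,\Pi\big((1-\mu_k)G_{P_k}(\tau_k,x_k)-x_k\big),\\ y_k'&=y_k+\gamma_k\,\mu_k\,\Pi(e_{n_k}-y_k),\end{aligned}\tag{3.4}$$
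where all right-hand sides are evaluated at $z$. A *trap* at block $k$ is specified by an arbitrary profile $P$. Its update is (3.4) with $P_k$ replaced by $P$ and $\mu_k$ replaced by $0$. Thus a gate acts as a trap at every point with $|y_k(n_k)|\le\theta$.

Apart from the factor $\gamma_k$, the displacement in (3.4) has norm at most $2\varepsilon_k$. It is Lipschitz with a constant $M_k$ independent of the profiles and of the integers $n_j$. Fix $\gamma_k\in(0,1]$ with $\gamma_kM_k\le\eta2^{-k}$.

Let $T[K,P]$ have gates at the blocks $k<K$ and a trap with profile $P$ at block $K$, and let it leave the later blocks unchanged. Let $T_\infty$ have a gate at every block. These mappings never change $t$.

Call $T:H\to H$ *admissible* if it has the following properties:

- $T$ is BQNE for some $\eta$-Euclidean kernel, and $F(T)=\hat F(T)$;
- $T-I$ is $\eta$-Lipschitz;
- $F(T)$ meets the closed unit ball.

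**Lemma 3.8** *For any choice of gates, $T_\infty$ is admissible, and so is $T[K,P^\alpha]$ when $|\varepsilon_K\alpha|\le4/5$. Their fixed point sets are*
$$F(T_\infty)=\{z:x_k=0,\ y_k=e_{n_k}\text{ for all }k\},\tag{3.5}$$
$$F(T[K,P^\alpha])=\{z:x_k=0,\ y_k=e_{n_k}\text{ for }k<K;\ \ x_K=0,\ \tau_K=\alpha\}.\tag{3.6}$$

*Proof* The Lipschitz bound follows from the choice of $\gamma_k$. The displayed sets consist of fixed points. They meet the unit ball because $\sum\varepsilon_k^2+(4/5)^2<1$.

Let $z^j\rightharpoonup z$ and $Tz^j-z^j\to0$. Consider a gate $k$, and suppose that $\mu_{k-1}\to1$ along this sequence, as is true for $k=1$. Then
$$(1-\mu_k)G_{P_k}(\tau_k,x_k)-x_k\to0.$$
Since $P_k$ is rational, (3.3) forces $\liminf\mu_k>0$. The second line of (3.4) now gives $y_k\to e_{n_k}$. Hence $\mu_k\to1$ and $x_k\to0$. By induction this holds at every gate.

At the trap, $G_{P^\alpha}(\tau_K,x_K)-x_K\to0$. By (3.3), $\rho(\tau_K(z))=0$. Thus $\tau_K(z)=\alpha$, and then $x_K\to0$. So $z$ belongs to the displayed set. This proves (3.5), (3.6) and $F(T)=\hat F(T)$.

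It remains to find the kernel. Start from $\frac12\|z\|^2$. At each gate, replace the quadratic terms in $(x_k,y_k(n_k))$ by $\varepsilon_k^2\phi_1(x_k,y_k(n_k))$. At the trap, if there is one, replace those in $(\tau_K,x_K)$ by $\varepsilon_K^2\phi_0(\tau_K-\alpha,x_K)$. The series converges because $\phi_1$ has quadratic growth and $\sum\varepsilon_k^2<\infty$. The replacements involve mutually orthogonal groups of variables, so the resulting function $f$ is $\eta$-Euclidean.

For a fixed point $u$, the distance $D_f(u,z)$ is a sum of three kinds of terms. Gate $k$ contributes
$$\varepsilon_k^2\Big[V_1(x_k,y_k(n_k))+\tfrac12\|y_k-y_k(n_k)e_{n_k}\|^2\Big].$$
The point $x_k'$ lies on the segment from $x_k$ to $(1-\mu_k)G_{P_k}(\tau_k,x_k)$. This endpoint belongs to $B(0,2\theta)$ and is $0$ when $|y_k(n_k)|\ge2\theta$. By Lemma 3.6(ii), replacing $x_k$ by $x_k'$ does not increase the bracket. Next, $y_k'$ lies on the segment from $y_k$ to $e_{n_k}$. By Lemma 3.6(iii), replacing $y_k$ by $y_k'$ does not increase it either.

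The trap contributes $\varepsilon_K^2V_0(\tau_K-\alpha,x_K)$. Here $\tau_K$ is unchanged. By (3.3) and Lemmas 3.6(i) and 3.7(i), $x_K$ moves along a segment towards a minimizer of the convex function $V_0(\tau_K-\alpha,\cdot)$.

The remaining terms involve only coordinates that $T$ does not change. Therefore $D_f(u,Tz)\le D_f(u,z)$. □

We can now prove the second impossibility theorem.

**Theorem 3.9** *Let $E=C=H\cong\ell_2$, $A=0$ and $N=1$. Let $0<\eta<1$ and $1/2<p\le1$. For every randomized kernel-free method:*

(i) *there is an admissible $T$ for which the outputs converge weakly to a point of $F(T)$ with probability less than $p$;*

(ii) *there is an admissible $T$ for which $\mathrm{dist}(v_n,F(T))\to0$ with probability less than $p$.*

*Proof* Use Case I for (i) and Case II for (ii). Suppose that the method succeeds, in the relevant sense, with probability at least $p$ on every admissible mapping. All runs below use the same seed.

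Choose an integer $M>1/(2p-1)$ and $M$ distinct numbers in $[1/2,3/4]$. Let $q_1,q_2,\dots$ run through them periodically. We construct the gates one at a time, together with times $N_1<N_2<\cdots$. Suppose that the gates $k<K$ have been chosen.

*Step 1: the trap.* For a rational profile $P$ and an integer $n$, consider the random variable $\tau_K(z_n)$ in the run on $T[K,P]$. These countably many variables have countably many atoms in total. Choose $\alpha_K$ different from all of these atoms, with
$$|\varepsilon_K\alpha_K-q_K|<2^{-K}/10.$$
By Lemma 3.8, $T^{(K)}=T[K,P^{\alpha_K}]$ is admissible.

Almost surely, no query in the run on $T^{(K)}$ has $\tau_K=\alpha_K$. To see this, let $z_n$ be the first such query. By Lemma 3.7(ii), the earlier queries receive the same answers from $T[K,P]$ for some rational $P$. Then $\tau_K(z_n)=\alpha_K$ in the run on $T[K,P]$ too. The union of these events over $P$ and $n$ is null.

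*Step 2: the time.* By (3.6), either kind of success on $T^{(K)}$ implies $\tau_K(v_n)\to\alpha_K$. Hence there is $N_K>N_{K-1}$ such that, in the run on $T^{(K)}$, the inequality
$$|\varepsilon_K\tau_K(v_{N_K})-q_K|\le2^{-K}\tag{3.7}$$
holds with probability at least $p-2^{-K}$.

*Step 3: the gate.* By Step 1 and Lemma 3.7(ii), we can choose a rational profile $P_K$ that, with probability at least $1-2^{-K}$, agrees with $P^{\alpha_K}$ at $\tau_K(z_1),\dots,\tau_K(z_{N_K})$ in this run.

The coordinates of a vector in $\ell_2$ tend to zero. We can therefore choose $n_K\ge1$ so that the following holds for each $k\le K$: with probability at least $1-2^{-K}$, the first $N_k$ queries in the run on $T^{(k)}$ all satisfy $|y_K(n_K)|\le\theta$. This defines gate $K$.

*Step 4: the limit.* Let $T_\infty$ have all these gates, and consider again the run on $T^{(K)}$. Outside an event of probability at most
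$$2^{-K}+\sum_{j\ge K}2^{-j}=3\cdot2^{-K},$$
its first $N_K$ queries satisfy $\mu_j=0$ for every $j\ge K$, and the profiles $P_K$ and $P^{\alpha_K}$ agree at their $\tau_K$-values. By (3.4), $T_\infty=T^{(K)}$ at those queries. The two runs then coincide up to time $N_K$.

Consequently, (3.7) holds in the run on $T_\infty$ with probability at least $p-2^{2-K}$. By the reverse Fatou lemma, given any infinite set of indices, (3.7) holds for infinitely many of them with probability at least $p$.

*Case I.* Here $\varepsilon_K\tau_K=t$. Each of the $M$ chosen numbers is a cluster point of $\{t(v_n)\}$ with probability at least $p$. When $\{v_n\}$ converges weakly, at most one of them is a cluster point. Since $T_\infty$ is admissible, counting these cluster points and taking expectations gives
$$Mp\le1+M(1-p).$$
This contradicts the choice of $M$.

*Case II.* By (3.5) and $n_K\ge1$, the norm-one functionals $\varepsilon_K\tau_K$ vanish on $F(T_\infty)$. Thus $\limsup\mathrm{dist}(v_n,F(T_\infty))\ge1/2$ with probability at least $p$. The probability of success on $T_\infty$ is then at most $1-p<p$, a contradiction. □

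We turn to what can be done without the kernel. Let $E$ be separable and let $\{c_j\}$ be dense in $C$. Fix any kernel $g$ on $E$; it need not be related to $f$.

**Algorithm 1: A kernel-free scheme with two indices $m,n\ge1$**

*Step 1.* For $x\in\{c_1,\dots,c_n\}$, compute
$$r_m(x)=\max\Big\{\max_i\|x-T_ix\|,\ \max_{l\le m}\frac{\langle Ac_l,x-c_l\rangle}{1+\|Ac_l\|}\Big\}.$$

*Step 2.* Among the $j\le n$ with $r_m(c_j)<1/m$, take the least $j$ minimizing the integer $\lceil m\,g(c_j)\rceil$, and put $v_{m,n}=c_j$. If there is no such $j$, put $v_{m,n}=c_1$.

We shall use the following estimate. Let $u\in\Gamma$ and $\|x-u\|\le1$. Since $\nabla f$ is bounded on bounded sets, $D_f(u,x)$ is at most a constant times $\|x-u\|$. By (2.1), there is therefore $M_u\ge1$ such that every finite composition $U$ of the $T_i$ satisfies
$$\|Ux-x\|\le M_u\|x-u\|^{1/2}.\tag{3.8}$$
By Lemma 2.4, $\langle Ac_l,x-c_l\rangle\le\|Ac_l\|\,\|x-u\|$. So the same bound holds for $r_m(x)$, for every $m$.

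**Theorem 3.10** *Let $E$ be separable, let Assumption 3.1 hold, and let $\bar x$ minimize $g$ on $\Gamma$.*

(i) *$\lim_m\lim_nv_{m,n}=\bar x$ in norm.*

(ii) *Suppose that $\dim E<\infty$. Choose $n(m)$ so that every point of $C\cap B(0,m)$ is within $m^{-3}$ of $\{c_1,\dots,c_{n(m)}\}$. Then $v_{m,n(m)}\to\bar x$.*

*Proof* The set $\Gamma$ is closed and convex, so $\bar x$ exists and is unique. Suppose that points $v_m\in C$ satisfy
$$r_m(v_m)\to0,\qquad\limsup g(v_m)\le g(\bar x).\tag{3.9}$$
Then $\{v_m\}$ is bounded. Its weak cluster points lie in $\Gamma$, by Assumption 3.1(b), Lemma 2.4 and the density of $\{c_l\}$. Weak lower semicontinuity of $g$ gives $v_m\rightharpoonup\bar x$. Hence $D_g(v_m,\bar x)\to0$, and so $v_m\to\bar x$.

(i) Fix $m$. By (3.8), all $c_j$ sufficiently close to $\bar x$ pass the test in Step 2. The integers $\lceil m\,g(c_j)\rceil$ are bounded below, so $v_{m,n}$ is eventually equal to some $v_m$. This point satisfies $r_m(v_m)<1/m$ and $g(v_m)\le g(\bar x)+1/m$. Thus (3.9) holds.

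(ii) For large $m$, some $c_j$ with $j\le n(m)$ is within $m^{-3}$ of $\bar x$, and then $r_m(c_j)\le M_{\bar x}m^{-3/2}<1/m$. Hence $v_{m,n(m)}$ passes the test and $g(v_{m,n(m)})\le g(c_j)+1/m$. Again (3.9) holds. □

The next result shows that, in separable spaces, the variational inequality cannot be omitted from Theorem 3.4. It also shows that the mappings in Theorem 3.9 cannot be taken BSNE.

**Theorem 3.11** *Let $E$ be separable, $C=E$ and $A=0$. There is a deterministic kernel-free method that converges strongly to a point of $\Gamma$ whenever Assumption 3.1 holds and all $T_i$ are BSNE.*

*Proof* Let $x=x^0,x^1,\dots$ be obtained by applying $T_1,\dots,T_N$ cyclically. We first follow the argument of Reich [18]. For $u\in\Gamma$ the sequence $D_f(u,x^l)$ is nonincreasing. So the orbit is bounded, and the BSNE property gives $\|x^{l+1}-x^l\|\to0$. Its weak cluster points therefore lie in $\bigcap_i\hat F(T_i)=\Gamma$. It follows that
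$$\mathrm{dist}(x,\Gamma)\le d(x):=\sup_l\|x^l-x\|.$$
By (3.8), $d(x)\to0$ as $x$ tends to a point of $\Gamma$.

Let $j_1$ be the least $j$ with $d(c_j)\le1/2$. Given $j_k$, let $j_{k+1}$ be the least $j$ with
$$d(c_j)\le2^{-k-1},\qquad\|c_j-c_{j_k}\|\le2^{1-k}.$$
The two properties of $d$ show that these indices exist and that $c_{j_k}$ converges to some $\bar u\in\Gamma$.

At stage $n$ the method performs this recursion with $d$ replaced by $d_n(x)=\max_{l\le n}\|x^l-x\|$, and with $j,k\le n$. It stops when no further index is available and outputs the last point found, or $c_1$ if there is none. Each stage uses finitely many evaluations.

Since $d_n\uparrow d$, each test $d_n(c_j)\le2^{-k}$ eventually has the same outcome as the test $d(c_j)\le2^{-k}$. By induction, for each $k$ the first $k$ indices are eventually $j_1,\dots,j_k$. From then on both the output and $\bar u$ are within $2^{2-k}$ of $c_{j_k}$. Hence the outputs converge to $\bar u$. □

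Theorems 3.4 and 3.10 combine into a characterization.

**Corollary 3.12** *For a reflexive Banach space $E$ that carries a kernel, the following are equivalent.*

(i) *$E$ is finite-dimensional.*

(ii) *For all $C$, $A$ and $N$, some deterministic kernel-free method converges strongly to a point of $\Gamma$ on every instance satisfying Assumption 3.1.*

(iii) *The same holds with weak convergence.*

*If $E$ is separable and infinite-dimensional, then two successive limits are necessary and sufficient for deterministic kernel-free solution of this class of problems.*

## 4 Applications

**1. The self-adaptive Tseng method with a mismatched kernel**

For the particular algorithm of [14], failure begins in dimension two. With $A=0$, $N=1$ and a kernel $g$, that algorithm reduces to
$$y_n=\mathrm{Proj}^g_C(x_n),$$
$$\nabla g(x_{n+1})=\delta_n\nabla g(u_n)+(1-\delta_n)\big[(1-\beta_n)\nabla g(y_n)+\beta_n\nabla g(Ty_n)\big].\tag{4.1}$$
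If $g-cf$ is affine for some $c>0$, then $D_g=cD_f$ and the two kernels define the same BQNE mappings. No other substitution is safe.

**Proposition 4.1** *Let $\dim E\ge2$, and let $f,g$ be kernels such that $g-cf$ is not affine for any $c>0$. There are intersecting closed half-spaces $C,K$ and a point $y$ with the following property. For $T=\mathrm{Proj}^f_K$, $x_0=u_n=y$ and any $\delta_n,\beta_n\in(0,1)$, the sequence (4.1) does not converge weakly to a point of $C\cap K$.*

*Proof* For $y\neq w$ put $\xi=\nabla g(w)-\nabla g(y)$ and $\xi'=\nabla f(w)-\nabla f(y)$. Both functionals are positive at $w-y$.

Suppose that $\xi$ is a multiple of $\xi'$ for every pair. Summing around a triangle whose image under $\nabla f$ is not collinear shows that its three factors coincide. Since $\nabla f$ is bijective and $\dim E\ge2$, any two pairs are linked by a chain of such triangles. The factor is then a constant $c>0$, and $g-cf$ is affine, contrary to the hypothesis.

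We may thus fix $y,w$ with $\xi,\xi'$ linearly independent. The half-spaces
$$C=\{x:\langle\xi,x-y\rangle\le0\},\qquad K=\{x:\langle\xi',x-w\rangle\ge0\}$$
intersect, and $y\notin K$. Lemma 2.3 gives $Ty=w$. By induction it also gives $y_n=y$ and $\nabla g(x_{n+1})=\nabla g(y)+(1-\delta_n)\beta_n\xi$. If $\beta$ is the strong convexity constant of $g$, it follows that
$$\beta\|x_{n+1}-y\|^2\le\langle\xi,x_{n+1}-y\rangle.$$
A weak limit in $C$ must therefore equal $y$, which is not in $K$. □

**2. Linear equations without the adjoint**

Seidman [19] showed that least squares over increasing finite-dimensional subspaces can diverge for a consistent linear equation with exact data. That method uses only forward evaluations of the operator. The construction of Theorem 3.4 extends the failure to all deterministic methods of this kind.

**Corollary 4.2** *Let $X,Y$ be infinite-dimensional Banach spaces. There is $b\in Y$ with the following property. For every deterministic method that accesses an operator only through evaluations $x\mapsto Sx$, there is a nuclear $S:X\to Y$ with $\|S\|\le1$ such that $Sx=b$ has a solution of norm at most $2$, but the outputs do not converge weakly to a solution.*

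*Proof* Repeat the construction of (3.1), taking $(w_j^\sigma,\psi_j^\sigma)$ in $Y\times Y^*$, and taking $(e_0,\ell)$ and the chains in $X\times X^*$. Lemma 3.3 does not use reflexivity. Facts (a) and (b) hold for the solution set of $Sx=b$, and appending a pair leaves $S$ unchanged at all earlier queries. The same switching rule completes the proof. □

## 5 Conclusion

The convergence theorem of [14] dispenses with the Lipschitz constant. In infinite dimensions, no deterministic method can also dispense with the gradient of the kernel, even if only weak convergence is required. In separable spaces, losing the kernel costs exactly one additional limit. The positive schemes given here locate this boundary and are not intended as practical algorithms.

We have not settled whether Theorem 3.4 holds for randomized methods, whether Theorem 3.9 extends beyond Hilbert space, or whether the restriction $p>1/2$ can be removed.
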